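# Stackelberg equilibrium seeking in generalized aggregative games: a corrected convergence theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Fabiani, Tajeddini, Kebriaei and Grammatico, which asserts that a sequential convex approximation (SCA) scheme converges to a local Stackelberg equilibrium of an aggregative game. The theorem cannot be proved at full strength because it is false, even with one scalar follower. We give a short, self-contained proof of a corrected version. Under the same standing assumptions, and with step size at most one, the iterates are feasible and bounded, and every limit point is stationary for the relaxed problem. We also give conditions under which a local Stackelberg equilibrium is recovered as the relaxation vanishes. Four counterexamples show that each change to the original statement is needed.

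## I. Introduction

In a Stackelberg game, a leader optimizes while anticipating an equilibrium among its followers. Replacing that equilibrium by its KKT conditions gives a mathematical program with complementarity constraints (MPCC), for which the usual constraint qualifications fail. Fabiani et al. [1] relax these constraints as in [2] and apply SCA. Their Theorem 1 states that the iterates converge, that the limit solves the relaxed problem, and that it yields a local Stackelberg equilibrium (ℓ-SE).

General SCA theory gives less. The proof in [1] relies on Scutari et al. [3], who obtain stationarity of limit points. They assume step sizes at most one, coercivity in all variables, and the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point. The shortest comparable analysis we know is Lu's [4, Th. 3.4], for unit steps. It assumes a Slater condition at the limit point and uses Robinson's error bound to control the moving feasible sets. Fritz John guarantees for a related method appear in [5], and convergence of the whole sequence for related methods with semialgebraic data in [6].

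For the relaxed problem, constraint qualifications are known near points that satisfy MPCC-LICQ [2] or MPCC-MFCQ [7], but the iterates need not approach such a point. A global MFCQ result for a different relaxation of convex bilevel programs is given in [8].

Our contributions are the following:

- We prove compactness and regularity for the relaxed problem on whole level sets, without the lemma of [2] used in [1] (§II).
- We prove the corrected theorem by testing the subproblems against one fixed point. This needs no SCA convergence theorem, error bound, or continuity of the solution map. The only outside tools are the descent lemma, separation of convex sets and linear programming duality (§III).
- We disprove all three conclusions of [1, Th. 1], as well as its step-size range (§IV).

Several ingredients are borrowed. The descent estimate is that of [1], [3]. Testing against a strictly feasible point is a standard device, used for SCA in, e.g., [9]. Lemma 2(i) adapts a sign computation from linear complementarity theory [10], and Theorem 1(iii) is Ostrowski's argument [11].

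### Notation

Vector inequalities are entrywise, and $[v]_j$ is the $j$-th entry of $v$. A square matrix $Q$ is *monotone* if $w^\top Qw\ge0$ for all $w$. Statement numbers in [1] refer to its arXiv version.

## II. Mathematical setup

### A. The aggregative Stackelberg game

The leader chooses $y_0\in\mathcal Y_0$. Follower $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i=\{x_i\mid F_ix_i\le g_i\}$, subject to the coupling constraint $Ax\le b$. The costs are

$$J_i=\tfrac12x_i^\top Q_ix_i+\Big(\tfrac1N\sum_jC_{i,j}x_j+C_{i,0}y_0\Big)^{\!\top}x_i,\qquad J_0=f_0(y_0)+\Big(\sum_if_{0,i}(x_i)\Big)^{\!\top}y_0,$$

with $Q_i\succeq0$. We stack the followers' constraints as $\Theta=\{x\mid Gx\le e\}$. Row block $0$ is the coupling constraint, and row block $i\ge1$ describes $\mathcal X_i$.

The gradients $\nabla_{x_i}J_i$ stack into a linear map $H(y_0,x)=Qx+Cy_0$. The variational equilibria of the followers form the set

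$$\mathcal S(y_0)=\{x\in\Theta\mid (z-x)^\top H(y_0,x)\ge0\ \ \forall z\in\Theta\}.$$

**Definition 1.** An ℓ-SE is a local minimizer of $J_0$ on $\{(y_0,x)\mid y_0\in\mathcal Y_0,\ x\in\mathcal S(y_0)\}$. □

**Standing Assumption 1.** $\mathcal Y_0$ is a nonempty closed convex set. On $\Phi=\mathcal Y_0\times\prod_i\mathcal X_i$, the cost $J_0$ is coercive and has a $\kappa_0$-Lipschitz gradient. □

**Standing Assumption 2.** There is $x^\circ$ with $Gx^\circ<e$. □

### B. The relaxed problem

Introduce multipliers $\lambda$ and slacks $\mu$, partitioned like the rows of $G$. Write $\nu=(\lambda,\mu)$, $\nu_i=(\lambda_i,\mu_i)$ and $\omega=(y_0,x,\nu)$, and regard $J_0$ as a function of $\omega$. The convex constraints define the closed set

$$\mathcal K=\{\omega\mid y_0\in\mathcal Y_0,\ \ Qx+Cy_0+G^\top\lambda=0,\ \ Gx+\mu=e,\ \ \nu\ge0\}.$$

Let $h_i(\omega)=\lambda_i^\top\mu_i$. For $\theta=(\theta_0,\dots,\theta_N)\ge0$, problem $R(\theta)$ is to minimize $J_0$ over

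$$\mathcal R(\theta)=\{\omega\in\mathcal K\mid h_i(\omega)\le\theta_i,\ i=0,\dots,N\}.$$

By linear programming duality, $\mathcal R(0)$ projects onto the set in Definition 1.

**Definition 2.** A point $\omega\in\mathcal R(\theta)$ is *stationary* if there is $u\ge0$, with $u_i=0$ whenever $h_i(\omega)<\theta_i$, such that

$$\Big(\nabla J_0(\omega)+\sum_iu_i\nabla h_i(\omega)\Big)^{\!\top}(\zeta-\omega)\ge0\qquad\forall\zeta\in\mathcal K.\tag{1}$$

A point $\omega\in\mathcal K$ is *regular* if every $u\ge0$ with

$$\sum_iu_i\nabla h_i(\omega)^\top(\zeta-\omega)\ge0\qquad\forall\zeta\in\mathcal K\tag{2}$$

satisfies $u_ih_i(\omega)=0$ for all $i$. □

**Remark 1.** The assumptions of [1] imply ours. Two of them must be given their usual meaning to avoid being vacuous.

- Coercivity is meant on $\Phi$, since $J_0(0,\cdot)$ is constant.
- MPCC-LICQ is meant as in [2]: the active gradients, *excluding* those of the products $h_i$, are linearly independent. Indeed, on $\mathcal R(0)$ each $\nabla h_i$ is a combination of gradients of active sign constraints.

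MPCC-LICQ is assumed in [1] at one point of $\mathcal R(0)$. It makes the rows of $G$ with zero slack at that point linearly independent. Some direction then increases all those slacks, and a small step along it gives $x^\circ$. □

**Remark 2.** Standing Assumption 1 of [1] asks that $J_i(y_0,\cdot)$ be convex in the whole vector $x$. For $j\ne i$, the $(j,j)$ block of its Hessian is zero, so convexity forces $C_{i,j}=0$. Hence $Q$ is block diagonal and monotone. The same is true of the diagonal blocks $Q_i+C_{i,i}/N$ printed in [1], whose symmetric part is $\frac12(Q_i+\nabla^2_{x_i}J_i)$. Since convexity in $x_i$ alone may have been intended, we also treat arbitrary $Q$. □

### C. Compactness and regularity

**Lemma 1.** For $\theta\ge0$ and $c\in\mathbb R$, the set $\{\omega\in\mathcal R(\theta)\mid J_0(\omega)\le c\}$ is compact. Moreover, every $\omega\in\mathcal R(\theta)$ satisfies $x\in\Theta$ and

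$$(z-x)^\top H(y_0,x)\ge-\sum_i\theta_i\qquad\forall z\in\Theta.\tag{3}$$

*Proof.* Since $H=-G^\top\lambda$ and $Gx=e-\mu$, we have $x\in\Theta$ and

$$\lambda^\top(e-Gz)-(z-x)^\top H(y_0,x)=\lambda^\top\mu\le\sum_i\theta_i .$$

This gives (3). The level set is closed, and coercivity bounds $(y_0,x)$ on it, hence also $\mu$. Taking $z=x^\circ$ bounds $\lambda\ge0$. ∎

**Lemma 2.**

(i) If $Q$ is monotone, every $\omega\in\mathcal K$ is regular.

(ii) For any $Q$ and $c$, there is $\bar\theta(c)>0$ such that every $\omega\in\mathcal K$ with $J_0(\omega)\le c$ and $\max_ih_i(\omega)<\bar\theta(c)$ is regular.

*Proof.* (i) Let $u\ge0$ satisfy (2), and let $U$ be the diagonal matrix equal to $u_iI$ on block $i$. With $y_0$ held fixed, $(x,\lambda,\mu)$ minimizes $(U\mu)^\top\lambda'+(U\lambda)^\top\mu'$ over the polyhedron of triples $(x',\lambda',\mu')$ allowed by $\mathcal K$. Linear programming duality gives $w$ and $p,q\ge0$ such that

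$$Gw=U\mu-p,\qquad Q^\top w+G^\top(U\lambda-q)=0,\qquad p^\top\lambda=q^\top\mu=0.$$

The last two products vanish entry by entry, so $p^\top U\lambda=q^\top U\mu=0$. Therefore

$$0\ge-w^\top Qw=(U\mu-p)^\top(U\lambda-q)=\sum_iu_i^2h_i(\omega)+p^\top q .$$

All terms on the right are nonnegative, so $u_ih_i(\omega)=0$ for all $i$.

(ii) Suppose that $\omega\in\mathcal K$ and $\tilde\omega\in\mathcal R(0)$ satisfy $\tilde\nu\le\frac32\nu$. In each row $j$, one of $[\tilde\lambda]_j$ and $[\tilde\mu]_j$ is zero. Hence $[\lambda]_j[\tilde\mu]_j+[\mu]_j[\tilde\lambda]_j\le\frac32[\lambda]_j[\mu]_j$, and summing over block $i$ gives

$$\nabla h_i(\omega)^\top(\tilde\omega-\omega)=\lambda_i^\top\tilde\mu_i+\mu_i^\top\tilde\lambda_i-2h_i(\omega)\le-\tfrac12h_i(\omega).\tag{4}$$

Taking $\zeta=\tilde\omega$ in (2) shows that $\omega$ is regular.

The condition $\tilde\nu\le\frac32\nu$ holds for all $\omega\in\mathcal K$ near $\tilde\omega$. Thus all points of $\mathcal K$ in some open set $\mathcal O\supseteq\mathcal R(0)$ are regular. On the compact set $\{\omega\in\mathcal R(\mathbf 1)\mid J_0(\omega)\le c\}\setminus\mathcal O$, the function $\max_ih_i$ is positive. Take as $\bar\theta(c)$ any lower bound for it in $(0,1]$. ∎

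Under the assumptions of [1] as printed, Theorem 1 below needs only part (i).

## III. Stationary point seeking via sequential convex approximation

### A. The algorithm

Fix $\theta>0$ and $\sigma>0$. Following [1], write $h_i=\frac12\|\lambda_i+\mu_i\|^2-\frac12\|\nu_i\|^2$ and linearize the second term at $\bar\omega$. This gives the closed convex set

$$\tilde{\mathcal R}(\bar\omega)=\{\omega\in\mathcal K\mid h_i(\omega)+\tfrac12\|\nu_i-\bar\nu_i\|^2\le\theta_i,\ i=0,\dots,N\}.$$

In this form it is immediate that

$$\bar\omega\in\tilde{\mathcal R}(\bar\omega)\subseteq\mathcal R(\theta)\qquad\forall\bar\omega\in\mathcal R(\theta).\tag{5}$$

**Algorithm 1** ([1]). Start from $\omega^0\in\mathcal R(\theta)$. For $k=0,1,\dots$, set

$$\hat\omega^k=\operatorname*{argmin}_{\omega\in\tilde{\mathcal R}(\omega^k)}\ \nabla J_0(\omega^k)^\top\omega+\tfrac\sigma2\|\omega-\omega^k\|^2,\qquad d^k=\hat\omega^k-\omega^k,\qquad\omega^{k+1}=\omega^k+\alpha d^k.$$

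The optimality condition of the subproblem is

$$(\nabla J_0(\omega^k)+\sigma d^k)^\top(\zeta-\omega^k-d^k)\ge0\qquad\forall\zeta\in\tilde{\mathcal R}(\omega^k).\tag{6}$$

### B. Convergence analysis

The claim of [1, Th. 1] is that, for every $\alpha\in(0,2\sigma/\kappa_0)$, the iterates converge to an optimal solution of $R(\theta)$ whose $(y_0,x)$ part is an ℓ-SE. The corrected statement follows from two choices of $\zeta$ in (6).

**Theorem 1.** Let $0<\alpha\le1$ and $\alpha<2\sigma/\kappa_0$.

(i) The sequence $(\omega^k)$ is well defined, bounded and contained in $\mathcal R(\theta)$. The costs $J_0(\omega^k)$ are nonincreasing and converge, and $\sum_k\|d^k\|^2<\infty$. All iterates and limit points satisfy the approximate equilibrium condition (3).

(ii) Suppose that $Q$ is monotone, as it is under the assumptions of [1], or that $\max_i\theta_i<\bar\theta(c)$ for some $c\ge J_0(\omega^0)$. Then every limit point is stationary for $R(\theta)$.

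(iii) If, in the setting of (ii), some limit point is an isolated stationary point, then the whole sequence converges to it.

*Proof.* (i) Let $\omega^k\in\mathcal R(\theta)$. By (5), the strongly convex subproblem is feasible, so $\hat\omega^k$ exists and is unique. Since $\alpha\le1$, we have $\omega^{k+1}\in\tilde{\mathcal R}(\omega^k)\subseteq\mathcal R(\theta)$.

Taking $\zeta=\omega^k$ in (6) gives $\nabla J_0(\omega^k)^\top d^k\le-\sigma\|d^k\|^2$. By the descent lemma,

$$J_0(\omega^{k+1})-J_0(\omega^k)\le\alpha\nabla J_0(\omega^k)^\top d^k+\tfrac{\kappa_0\alpha^2}2\|d^k\|^2\le-\alpha\big(\sigma-\tfrac{\alpha\kappa_0}2\big)\|d^k\|^2.\tag{7}$$

Thus the iterates stay in a compact level set from Lemma 1. Summing (7) completes the proof of (i).

(ii) Let $\omega^k\to\omega^*$ along a subsequence, and let $\mathcal A=\{i\mid h_i(\omega^*)=\theta_i\}$. We claim that no $v\in\mathcal K-\omega^*$ satisfies

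$$\nabla J_0(\omega^*)^\top v<0\qquad\text{and}\qquad\nabla h_i(\omega^*)^\top v<0\quad\forall i\in\mathcal A.\tag{8}$$

Given such a $v$, fix $t\in(0,1]$ so small that $\zeta=\omega^*+tv\in\mathcal K$ satisfies

$$h_i(\zeta)+\tfrac12\|\zeta-\omega^*\|^2<\theta_i\qquad\text{for all }i.$$

This is possible because the left side equals $h_i(\omega^*)+t\nabla h_i(\omega^*)^\top v+O(t^2)$. The inequalities are strict, so $\zeta\in\tilde{\mathcal R}(\omega^k)$ for all large $k$ in the subsequence. Passing to the limit in (6), with $d^k\to0$, gives $t\nabla J_0(\omega^*)^\top v\ge0$. This contradicts (8) and proves the claim.

As $v$ ranges over $\mathcal K-\omega^*$, the vectors of left sides in (8) therefore form a convex set that misses the open negative orthant. Separating the two sets gives a nonzero $(\tau,u)\ge0$ such that

$$\Big(\tau\nabla J_0(\omega^*)+\sum_{i\in\mathcal A}u_i\nabla h_i(\omega^*)\Big)^{\!\top}v\ge0\qquad\forall v\in\mathcal K-\omega^*.$$

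By Lemma 2, $\omega^*$ is regular. If $\tau=0$, then $u_i\theta_i=0$ for all $i\in\mathcal A$, so $(\tau,u)=0$, which is impossible. Dividing by $\tau$ gives (1).

(iii) Let $\omega^*$ be that limit point, and choose $r>0$ so that no other stationary point lies within distance $2r$ of it. By (ii), only finitely many iterates lie in the compact shell $r\le\|\omega-\omega^*\|\le2r$. The steps are eventually shorter than $r$, so they cannot cross this shell. Hence the sequence eventually stays in the inner ball, where its only limit point is $\omega^*$. ∎

### C. Recovering a local Stackelberg equilibrium

Inequality (4) also gives a valid form of the equilibrium conclusion when $\theta\to0$.

**Proposition 1.** Let $\theta^{(t)}\to0$, let $\omega^{(t)}$ be stationary for $R(\theta^{(t)})$, and suppose that $\omega^{(t)}\to\tilde\omega$. Then $\tilde x\in\mathcal S(\tilde y_0)$. If also $\tilde\lambda+\tilde\mu>0$ and $J_0$ is convex on

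$$\mathcal F=\{\omega\in\mathcal K\mid[\nu]_j=0\text{ whenever }[\tilde\nu]_j=0\},$$

then $(\tilde y_0,\tilde x)$ is an ℓ-SE.

*Proof.* By continuity, $\tilde\omega\in\mathcal R(0)$. This proves the first assertion and shows that $\mathcal F\subseteq\mathcal R(0)$.

Let $\zeta\in\mathcal F$ be near $\tilde\omega$. Its $\nu$ part is at most $\frac43\tilde\nu$, hence at most $\frac32\nu^{(t)}$ for large $t$. By (4) and (1), $\nabla J_0(\omega^{(t)})^\top(\zeta-\omega^{(t)})\ge0$. Passing to the limit and using convexity, we find that $\tilde\omega$ minimizes $J_0$ on $\mathcal F$.

Suppose that $(\tilde y_0,\tilde x)$ is not an ℓ-SE. Then there is a sequence in $\mathcal R(0)$ with costs below $J_0(\tilde\omega)$ whose $(y_0,x)$ parts tend to $(\tilde y_0,\tilde x)$. By Lemma 1, we may assume that it converges to some $(\tilde y_0,\tilde x,\lambda',\tilde\mu)\in\mathcal R(0)$.

Let $\omega$ be a sufficiently late term. Positive entries of $(\lambda',\tilde\mu)$ are then positive in $(\lambda,\mu)$, so complementarity gives $\lambda^\top\tilde\mu=\lambda'^\top\mu=0$. Also $G^\top\tilde\lambda=G^\top\lambda'$, and $\mu-\tilde\mu$ lies in the range of $G$. Therefore

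$$\tilde\lambda^\top\mu=(\tilde\lambda-\lambda')^\top(\mu-\tilde\mu)=0 .$$

Since $\tilde\lambda+\tilde\mu>0$, the equalities $\lambda^\top\tilde\mu=\tilde\lambda^\top\mu=0$ imply $\omega\in\mathcal F$. This contradicts $J_0(\omega)<J_0(\tilde\omega)$. ∎

## IV. Case study: counterexamples to the original statement

Consider one follower, scalar strategies $y=y_0$ and $x$, and the data

$$\mathcal Y_0=[1,2],\qquad\mathcal X_1=[0,\infty),\qquad x\le3\ \text{(coupling)},\qquad J_1=\tfrac12x^2-yx,\qquad J_0=yx.\tag{9}$$

The equations defining $\mathcal K$ are

$$x-y+\lambda_0-\lambda_1=0,\qquad\mu_0=3-x,\qquad\mu_1=x.$$

All assumptions of [1] hold. The cost $J_1$ is convex, $F_1=-1$ has full row rank, and $J_0$ is coercive on $\Phi$ with $\kappa_0=1$. At $y=x=\frac32$, $\lambda=0$, the three equations and the two active bounds on $\lambda$ have independent gradients, so MPCC-LICQ holds. Each example below allows arbitrarily small $\theta>0$.

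### A. Solutions of the relaxed problem need not be equilibria

In (9) we have $\mathcal S(y)=\{y\}$. The leader therefore minimizes $y^2$ on $[1,2]$, and the only ℓ-SE is $(1,1)$.

Let $\theta>0$, and let $\omega\in\mathcal R(\theta)$ have $(y,x)=(1,1)$. Then $\lambda_0=\lambda_1=l$ for some $l\ge0$. For $\varepsilon\in(0,1)$, let $\zeta\in\mathcal K$ have $(y,x,\lambda_0,\lambda_1)=(1,1-\varepsilon,\varepsilon,0)$, and put $v=\zeta-\omega$. Then

$$\nabla J_0(\omega)^\top v=-\varepsilon,\qquad\nabla h_0(\omega)^\top v=-2l+(2+l)\varepsilon,\qquad\nabla h_1(\omega)^\top v=-l(1+\varepsilon).$$

If $l=0$, neither product constraint is active. If $l>0$, all three numbers are negative for small $\varepsilon$. In both cases, (1) fails at $\zeta$, and $\omega+tv$ is feasible with lower cost for small $t>0$.

Thus **no global minimizer, local minimizer or stationary point of $R(\theta)$ gives an ℓ-SE**. For this game, the conclusion of [1, Th. 1] fails for every $\theta>0$, every starting point and every step size.

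### B. Step sizes above one can destroy feasibility

In (9), start from $y=x=\frac75$, $\lambda=0$. Take $\alpha=\sigma$, which satisfies $\alpha<2\sigma/\kappa_0$.

Write $\omega=\omega^0+v/\sigma$, and ignore for the moment the constraints that are slack at $\omega^0$. After minimizing over $\lambda\ge0$, the first subproblem becomes

$$\min_{v_y,v_x}\ \tfrac75(v_y+v_x)+\tfrac12\big(v_y^2+3v_x^2+(v_x-v_y)^2\big).$$

The solution is $(v_y,v_x,v_{\lambda_0},v_{\lambda_1})=(-1,-\frac35,0,\frac25)$. For large $\sigma$, the point $\omega^0+v/\sigma$ satisfies the ignored constraints, so it equals $\hat\omega^0$. Hence $\omega^1=\omega^0+v$ has $y=\frac25\notin\mathcal Y_0$.

Moreover, $h_1(\omega^1)=\frac8{25}>0$, so $\lambda_1\mu_1+\frac12\|\nu_1-\nu_1^1\|^2$ has a positive minimum over $\nu_1\ge0$. If $\theta_1$ is below this minimum, the next subproblem is infeasible.

### C. The limit need not be a local minimizer

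Give the leader in (9) an extra variable $z$ in a closed ball $D$, and set $J_0=yx+f(z)$ with $f$ smooth. The assumptions of [1] still hold, for a suitable $\kappa_0$, and each subproblem splits into two independent parts.

Start the old variables at a global minimizer of their relaxed problem. One exists by Lemma 1, and by (7) the algorithm leaves it fixed. For $\alpha=1$ and $\sigma\ge\kappa_0$, Algorithm 1 reduces to

$$z^{k+1}=\operatorname{proj}_D\big(z^k-\nabla f(z^k)/\sigma\big).\tag{10}$$

Take $D=[-1,1]$, $f(z)=z^3$, $\sigma=\kappa_0=6$ and $z^0=\frac12$. Then $z^{k+1}=z^k-\frac12(z^k)^2$ decreases to $0$. The cost decreases strictly at every step, yet the limit is not a local minimizer of $R(\theta)$.

### D. The iterates need not converge

We use (10) with a spiral function of the "Mexican hat" type in [12]. A related construction for discrete iterations is given in [13].

Let $D$ be the disc of radius $2$ about the origin, with polar coordinates $(r,\phi)$. Set $f=0$ for $r\le1$. For $r>1$, set

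$$s=\frac1{r-1},\qquad\psi=s-\phi,\qquad f=e^{-s}(4-3\cos\psi).$$

The function $f$ is $C^\infty$. For $r>1$ we have $f\ge e^{-s}$ and

$$\nabla f=e^{-s}\big(3\sin\psi\,\nabla\psi-(4-3\cos\psi)\nabla s\big)\ne0,$$

because $\nabla s$ and $\nabla\psi$ are linearly independent.

As $s\to\infty$, a gradient step has length $O(s^2e^{-s})=o(r-1)$. It therefore stays in $1<r<2$, and the projection is inactive. We follow $\phi$ continuously along the steps. We have $\nabla\psi^\top\nabla s=s^4$ and $\|\nabla\psi\|^2=s^4+r^{-2}$, and $\nabla^2\psi=O(s^3)$ along a step. By Taylor's formula, one step changes $\psi$ by

$$\Delta\psi=\sigma^{-1}s^4e^{-s}\big(4-3\cos\psi-3\sin\psi+o(1)\big),$$

uniformly in $\psi$.

This increment tends to zero. For large $s$, it is positive near $\psi=0$ and negative near $\psi=\pi/4$, since $4<3\sqrt2$. Hence there is $s_0$ such that any step from a point with $s\ge s_0$ and $\psi\in[0,\pi/4]$ preserves both $r>1$ and $\psi\in[0,\pi/4]$.

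Start at $s=s_0$, $\psi=0$. By (7), $f(z^k)\le f(z^0)=e^{-s_0}$. Since $f\ge e^{-s}$, induction gives $r>1$, $s\ge s_0$ and $\psi\in[0,\pi/4]$ at every iterate.

If $(z^k)$ converged, its limit would be a zero of $\nabla f$, and so would lie on the unit circle. Then $s\to\infty$, and thus $\phi=s-\psi\to\infty$. But the continuously followed angle of a sequence converging to a nonzero point must converge. Hence $(z^k)$ does not converge.

## V. Conclusion

Theorem 1 of [1] is false as stated. Under its standing assumptions and with $\alpha\le1$, the algorithm does produce bounded feasible iterates whose limit points are stationary for the relaxed problem. At those points, the followers are in equilibrium up to the error $\sum_i\theta_i$. The proof needs only two elementary lemmas and two substitutions into the optimality condition of the subproblem. Convergence of the whole sequence, local optimality and the Stackelberg property each require further hypotheses. Theorem 1(iii) and Proposition 1 give such hypotheses for the first and the last.
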